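\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{definition}{\textbf{Definition}}
\newcommand{\rk}{\operatorname{rk}}

\title{\LARGE \bf
The Price of Fewer Paths in Generalized Network Tomography
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Generalized network tomography asks for the distributions of $N$ independent link delays $X_j,$ given a binary matrix $A$ and $n$ separately drawn samples of each component of $Y=AX.$ Thoppe's scheme can succeed with fewer paths than links, but its sample size depends on the unknown distributions. We study how small the worst-case error of any scheme can be. The links are generalized hyperexponential with $d+1$ known rates, and their weights range over a compact, full-dimensional set in the interior of the admissible region. We prove that with fewer than $N/q$ paths, $q$ an integer, the error is at least of order $n^{-1/(4q+2)}.$ When the numerator polynomials of the link transforms have simple zeros, as they do for positive weights, we show for each $L\geq3$ that suitably chosen binary matrices with $2N/L+O(N/\log N)$ rows give error $O(n^{-1/(2L)}).$ In that case $(1+o(1))N/q$ freely chosen paths are necessary and sufficient for the rate $n^{-1/(4q)},$ and the optimal rate is $n^{-1/6}$ for every number of paths from $(2/3+o(1))N$ to $N-1.$ Signed weights are costlier. Over a large enough set of them, every matrix of rank below $N$ has error at least of order $n^{-1/(4d+2)}.$ The sharp threshold also holds for exponential links with means in a compact interval and for mixtures of any two known, distinct laws.
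\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
\label{sec:intro}

Network tomography \cite{Vardi96} infers the behavior of individual links from measurements along paths. In delay tomography, the link delays $X_1,\ldots,X_N$ are independent and the path delays are $Y=AX,$ where $A$ is a known $m\times N$ binary matrix. Multicast probes reveal the joint law of $Y$; see \cite{CCB07} for identifiability in that setting. Unicast probes reveal only the law of each $Y_i.$ Without a model for the links, identifiability from such marginals is tied to rank conditions \cite{CC07}. With a model, fewer than $N$ paths may do. Xia and Tse \cite{XiaTse06} studied feasibility and likelihood methods for exponential links and their mixtures.

Thoppe \cite{Thoppe12,Thoppe12J} named the unicast problem for an arbitrary binary matrix \emph{generalized network tomography} (GNT). His scheme models each link by a generalized hyperexponential (GH) distribution, solves one polynomial system per path, and matches the roots across paths. The columns of $A$ need only be pairwise independent, which allows $m$ to be as small as about $\log_2N.$ The weights are assumed to be generic and to satisfy a condition on the spurious roots. The sample size then comes from the inverse function theorem, so it depends on the very weights being estimated. This leaves open what can be promised before the weights are known, and how that promise weakens as paths are removed.

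In this paper we answer this question in terms of the worst-case error from $n$ samples per path. The GH distributions have $d+1$ known rates, and their weights lie in a compact set $\Theta$ specified in Section~\ref{sec:model}. We call $\Theta$ \emph{simple} if the numerator polynomials of the link transforms have no repeated zero. This covers positive weights, which are the ones used in the experiments of \cite{Thoppe12}. Our results are as follows.
\begin{enumerate}
\item If $\rk A<N/q,$ every estimator has error at least of order $n^{-1/(4q+2)}$ (Theorem~\ref{thm:BU}).
\item For simple $\Theta$ and each $L\geq3,$ some binary matrix with $2N/L+O(N/\log N)$ rows gives error $O(n^{-1/(2L)})$ (Theorem~\ref{thm:design}). So the least number of paths for the rate $n^{-1/(4q)}$ is $(1+o(1))N/q.$ Also, dropping one path below $N$ and dropping almost a third of them lead to the same optimal rate, $n^{-1/6}.$
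\item For a large enough set of signed weights, every matrix of rank below $N$ has error at least of order $n^{-1/(4d+2)}.$ With $\alpha N$ paths, $\alpha<1$ and $N$ large, the optimal number of samples for accuracy $\epsilon$ is $\epsilon^{-\beta}$ with $\beta$ of order $d/\alpha$ (Theorem~\ref{thm:signed} and Corollary~\ref{cor:signed}).
\end{enumerate}
The lower bounds hold for every topology. The upper bounds assume that we may choose the binary matrix.

The closest rate results known to us concern a single mixture. The atoms of a $k$-component mixing measure can be estimated at the rate $n^{-1/(4k-2)}$ \cite{HK18,WY20}, and at the rate $n^{-1/(2k)}$ if they have equal masses \cite{HMLM25}. From these works we take the idea of matching moments inside a shrinking cluster. Their atoms carry no labels. Here the estimates must be assigned to links, and the moments must be matched on all paths at once. Using the Borsuk--Ulam theorem to annihilate moments goes back to Hobby and Rice \cite{HR65}. The $O(N/\log N)$ random rows of our design are modelled on the coin weighing argument of Erd\H{o}s and R\'enyi \cite{ER63}.

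Section~\ref{sec:model} states the problem, and Section~\ref{sec:poly} turns it into one about products of polynomials. Sections~\ref{sec:lower} and \ref{sec:design} prove the lower and upper bounds. Section~\ref{sec:univ} treats other link models, Section~\ref{sec:example} works out a small case, and Section~\ref{sec:disc} lists what remains open.

\section{Model and Problem Description}
\label{sec:model}

Write $[N]=\{1,\ldots,N\}.$ As in \cite{Thoppe12}, the moment generating function (MGF) of $X$ is $M_X(t)=\mathbb{E}\exp(-tX).$ The norm $\|\cdot\|$ of a vector or a polynomial is its largest entry or coefficient in absolute value. Powers of vectors are entrywise. Unless stated otherwise, the positive constants $c,C$ may depend on the model and on $A,$ but not on the sample size, the unknown weights or the small parameters $h,\epsilon,\eta.$

Fix $d\geq1$ and rates $\lambda_1>\cdots>\lambda_{d+1}>0,$ and let $\phi_k(u)=\lambda_k\exp(-\lambda_ku)$ for $u\geq0.$ For $\mathbf{w}\in\mathbb{R}^d,$ put $w_{d+1}=1-\sum_{k\leq d}w_k$ and
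\begin{equation}
f_{\mathbf{w}}(u)=\sum_{k=1}^{d+1}w_k\phi_k(u).
\label{eq:GH}
\end{equation}
This is a GH density whenever it is non-negative; some weights may be negative. Let
\[
\Omega=\Big\{\mathbf{w}:\ \inf_{u\geq0}f_{\mathbf{w}}(u)/\phi_{d+1}(u)>0\Big\}.
\]
The infimum is Lipschitz in $\mathbf{w},$ so $\Omega$ is open. Mixing with $\phi_{d+1}$ shows that $\Omega$ is dense among the admissible weights. Throughout, $\Theta$ is a compact subset of $\Omega$ with non-empty interior.

Link $j$ has density $f_{\mathbf{w}_j},$ and $W=(\mathbf{w}_1,\ldots,\mathbf{w}_N)\in\Theta^N$ is unknown. The matrix $A\in\{0,1\}^{m\times N}$ has no zero row or column, and $\mathbf{a}_j$ is its $j^{th}$ column. Path $i$ is the set $p_i=\{j:a_{ij}=1\},$ of size $N_i.$ We observe $n$ IID copies of each $Y_i=\sum_{j\in p_i}X_j,$ independently across paths. The minimax risk is
\[
\mathcal{R}_n(A)=\inf_{\hat W}\ \sup_{W\in\Theta^N}\mathbb{E}_W\|\hat W-W\|.
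\]
As the model is finite dimensional, the distance between weights is equivalent to the sup distance between distribution functions.

\begin{definition}
The matrix $A$ \emph{achieves exponent} $\kappa$ if $\mathcal{R}_n(A)=O(n^{-1/(2\kappa)})$ as $n\to\infty.$
\end{definition}

Exponent $\kappa$ means that $O(\epsilon^{-2\kappa})$ samples give accuracy $\epsilon.$ Our problem is to find how many rows a given exponent requires.

\section{From Distributions to Polynomials}
\label{sec:poly}

Put $z=-1/t,$ $\mu_k=1/\lambda_k$ and $Q(z)=\prod_{k=1}^{d+1}(z-\mu_k).$ The MGF of \eqref{eq:GH} is
\begin{equation}
\sum_{k=1}^{d+1}\frac{w_kz}{z-\mu_k}=\frac{zP_{\mathbf{w}}(z)}{Q(z)}.
\label{eq:P}
\end{equation}
By partial fractions, $\mathbf{w}\mapsto P_{\mathbf{w}}$ is an affine bijection from $\mathbb{R}^d$ onto the real monic polynomials of degree $d.$ We call $P_j=P_{\mathbf{w}_j}$ the \emph{numerator} of link $j.$ By independence,
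\begin{equation}
M_{Y_i}(t)=\Big(\frac{z}{Q(z)}\Big)^{N_i}R_i(z),\qquad R_i=\prod_{j\in p_i}P_j.
\label{eq:R}
\end{equation}
A tilde marks the same objects for a second parameter $\tilde W.$

\begin{definition}
The set $\Theta$ is \emph{simple} if no $P_{\mathbf{w}},$ $\mathbf{w}\in\Theta,$ has a repeated complex zero.
\end{definition}

A small closed ball around any point of $\Omega$ with non-zero discriminant is simple. The next lemma describes the two extreme cases.

\begin{lemma}
\label{lem:extremes}
If all $d+1$ weights are positive, then $P_{\mathbf{w}}$ has $d$ distinct real zeros. On the other hand, for every choice of rates there is a $\mathbf{w}^*\in\Omega$ with $P_{\mathbf{w}^*}=(z-z_0)^d$ and $z_0$ real.
\end{lemma}
\begin{proof}
For positive weights, $\sum_kw_k/(z-\mu_k)$ changes sign on each of the $d$ intervals $(\mu_k,\mu_{k+1}).$ For the second claim, take $0<z_0<\mu_1.$ The function
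\[
\frac{z-z_0}{z-\mu_k}=\frac{z_0}{\mu_k}+\Big(1-\frac{z_0}{\mu_k}\Big)\frac{z}{z-\mu_k}
\]
is the MGF of a variable that is zero with probability $z_0/\mu_k$ and has density $\phi_k$ otherwise. Add independent such variables, for $k\leq d,$ to one with density $\phi_{d+1}.$ The sum has MGF $z(z-z_0)^d/Q(z),$ and its density is at least $\phi_{d+1}\prod_{k\leq d}(z_0/\mu_k).$
\end{proof}

The next three lemmas contain the statistics that we need. The first is Le Cam's two-point bound \cite{Tsybakov09}. It holds for any link model.

\begin{lemma}
\label{lem:LeCam}
Suppose that, for each $i,$ the $\chi^2$ divergence between the laws of $Y_i$ under $\tilde W$ and $W$ is at most $1/(2mn).$ Then $\mathcal{R}_n(A)\geq\|W-\tilde W\|/4.$
\end{lemma}
\begin{proof}
The Kullback--Leibler divergence between the two laws of the whole sample is at most $1/2.$ By Pinsker's inequality, their total variation distance is at most $1/2.$ Hence the two risks of any estimator add up to at least $\|W-\tilde W\|/2.$
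\end{proof}

\begin{lemma}
\label{lem:chi}
For $W,\tilde W\in\Theta^N,$ the $\chi^2$ divergence between the two laws of $Y_i$ is at most $C\|R_i-\tilde R_i\|^2.$
\end{lemma}
\begin{proof}
Let $\mathcal{V}$ be the span of all $N_i$-fold convolutions of $\phi_1,\ldots,\phi_{d+1},$ and let $g_0=\phi_{d+1}^{*N_i}.$ Each $g\in\mathcal{V}$ has Laplace transform $(z/Q)^{N_i}R_g$ for a polynomial $R_g,$ and $g\mapsto R_g$ is linear and injective. Since $\phi_k\leq C\phi_{d+1},$ the quantity $\sup_{u>0}|g(u)|/g_0(u)$ is a norm on $\mathcal{V}.$ As $\mathcal{V}$ is finite dimensional, this norm is at most $C\|R_g\|.$ The densities $g,\tilde g$ of $Y_i$ therefore satisfy $|g-\tilde g|\leq C\|R_i-\tilde R_i\|g_0.$ Compactness of $\Theta\subset\Omega$ gives $g\geq cg_0.$ Now integrate $(g-\tilde g)^2/g.$
\end{proof}

For a finite set $\tau\subset(0,\infty),$ define
\[
\Delta_\tau(W,\tilde W)=\max_{i\in[m],\,t\in\tau}|M_{Y_i}(t)-\tilde M_{Y_i}(t)|.
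\]
The degree of $R_i-\tilde R_i$ is less than $dN_i.$ So if $|\tau|\geq d\max_iN_i,$ then \eqref{eq:R} and Lagrange interpolation give
\begin{equation}
\max_i\|R_i-\tilde R_i\|\leq C\Delta_\tau(W,\tilde W).
\label{eq:interp}
\end{equation}

\begin{lemma}
\label{lem:est}
Consider any link model with a compact parameter set on which the MGFs are continuous. Suppose that $\kappa\geq1$ and $\|W-\tilde W\|\leq C\Delta_\tau(W,\tilde W)^{1/\kappa}$ for all $W,\tilde W.$ Then $A$ achieves exponent $\kappa.$
\end{lemma}
\begin{proof}
Let $\hat M_i(t)$ be the sample mean of $\exp(-tY_i).$ Let $\hat W$ be a measurable choice of parameter minimizing $\max_{i,t\in\tau}|M_{Y_i}(t)-\hat M_i(t)|,$ and let $\xi$ be the value of this maximum at the true $W.$ Then $\Delta_\tau(\hat W,W)\leq2\xi.$ Since $\exp(-tY_i)\in[0,1],$ we have $\mathbb{E}\xi\leq Cn^{-1/2}.$ Jensen's inequality completes the proof.
\end{proof}

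\section{Lower Bounds}
\label{sec:lower}

We look for two parameters at distance about $h$ whose path laws differ by a high power of $h.$ The first construction moves every link along one line. The second splits a repeated zero of the numerators. Both use Newton's identities: two lists with equal power sums of orders $1,\ldots,k$ have equal elementary symmetric functions of these orders.

\subsection{Moving the Links along a Line}

\begin{theorem}
\label{thm:BU}
Let $q\geq0$ be an integer with $q\cdot\rk A<N.$ Then
\[
\mathcal{R}_n(A)\geq c\,n^{-1/(4q+2)}.
\]
The same bound holds for estimating the mixing weights when each link is an unknown mixture of two known, distinct laws $G_0$ and $G_1.$
\end{theorem}
\begin{proof}
Since $\Theta$ contains a segment, it suffices to prove the second claim. Put $G=(G_0+G_1)/2$ and $H=(G_1-G_0)/2.$ Link $j$ has law $G+x_jH$ with $|x_j|\leq1,$ and $|H|\leq G$ as measures.

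The Borsuk--Ulam theorem \cite{Matousek03} says that a continuous odd map from the unit sphere of $\mathbb{R}^N$ to a real vector space of dimension less than $N$ has a zero. Apply it to
\[
\mathbf{v}\mapsto(A\mathbf{v},A\mathbf{v}^3,\ldots,A\mathbf{v}^{2q-1}),
\]
whose values lie in a space of dimension $q\cdot\rk A.$ Even powers do not see the sign, so the resulting unit vector satisfies
\begin{equation}
A\mathbf{v}^r=A(-\mathbf{v})^r,\qquad r=1,\ldots,2q.
\label{eq:BU}
\end{equation}

Compare $\mathbf{x}=h\mathbf{v}$ with $\mathbf{x}=-h\mathbf{v},$ where $0<h\leq1/2.$ Let $e_r$ be the $r^{th}$ elementary symmetric function of $(v_j)_{j\in p_i}.$ The two laws of $Y_i$ are
\[
\sum_{r=0}^{N_i}(\pm h)^re_r\,H^{*r}*G^{*(N_i-r)}.
\]
By \eqref{eq:BU} and Newton's identities, their terms agree for $r\leq2q.$ Their difference is thus dominated by $Ch^{2q+1}G^{*N_i},$ while each of them dominates $2^{-N_i}G^{*N_i}.$ So their $\chi^2$ divergence is at most $Ch^{4q+2}.$ Apply Lemma~\ref{lem:LeCam} with $h$ a small multiple of $n^{-1/(4q+2)}.$
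\end{proof}

\subsection{Splitting a Repeated Zero}

\begin{definition}
A \emph{$(\nu,k)$-collision} for $A$ consists of real numbers $x_{jl},y_{jl},$ $j\in[N],$ $l\in[\nu],$ such that
\[
\sum_{j=1}^N\mathbf{a}_j\sum_{l=1}^{\nu}(x_{jl}^r-y_{jl}^r)=0,\qquad r=1,\ldots,k,
\]
and $\sum_l(x_{jl}-y_{jl})\neq0$ for at least one $j.$
\end{definition}

\begin{lemma}
\label{lem:collision}
Suppose that $A$ has a $(\nu,k)$-collision, and that the numerator of some interior point of $\Theta$ has a real zero $z_0$ of multiplicity at least $\nu.$ Then $\mathcal{R}_n(A)\geq c\,n^{-1/(2k+2)}.$
\end{lemma}
\begin{proof}
For each $j,$ choose an interior point of $\Theta$ whose numerator has the form $(z-z_0)^\nu P_j^\circ(z).$ These points may coincide. Put
\[
P_j=P_j^\circ\prod_{l=1}^{\nu}(z-z_0-hx_{jl}),
\]
and define $\tilde P_j$ in the same way from the $y_{jl}.$ For small $h,$ both parameters lie in $\Theta^N.$ Comparing coefficients of $z^{d-1}$ gives $\|W-\tilde W\|\geq ch.$

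Expand $R_i$ in powers of $h.$ The coefficient of $h^r$ depends on the numbers $x_{jl},$ $j\in p_i,$ only through their $r^{th}$ elementary symmetric function. Newton's identities thus give $\|R_i-\tilde R_i\|\leq Ch^{k+1}.$ Apply Lemmas~\ref{lem:chi} and \ref{lem:LeCam} with $h$ a small multiple of $n^{-1/(2k+2)}.$
\end{proof}

We build collisions from several separated clusters of zeros. Each cluster whose columns span will pay for one moment. It will pay for two if its columns also satisfy a linear relation with no zero coefficient.

\begin{lemma}
\label{lem:glue}
Let $S_1,\ldots,S_T$ be lists of links, with repetitions allowed, and let $1\leq T'\leq T.$ For an entry $o$ of a list, write $\mathbf{a}_o$ for the column of its link. Suppose that
\begin{enumerate}
\item each link occurs at most $\nu$ times in total;
\item the columns of every list span the same space $U$;
\item for each $t\leq T',$ there is a relation $\sum_{o\in S_t}v_o\mathbf{a}_o=0$ with every $v_o\neq0$;
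\item with $v_o=0$ on the other lists, the $v_o$ belonging to some link have a non-zero sum.
\end{enumerate}
Then $A$ has a $(\nu,T+T')$-collision.
\end{lemma}
\begin{proof}
Let $k=T+T',$ and fix distinct reals $\zeta_1,\ldots,\zeta_T.$ For $o\in S_t,$ introduce real unknowns $\alpha_o,\beta_o$ and define $x_o,y_o$ by
\[
x_o-y_o=\eta v_o+\eta^2\alpha_o,\qquad \frac{x_o+y_o}{2}=\zeta_t+\eta\beta_o.
\]
For a real polynomial $f,$ the integral $\int_{y_o}^{x_o}f$ is a polynomial in $(\eta,\alpha_o,\beta_o).$ Modulo $\eta^3,$ it equals
\[
\eta v_of(\zeta_t)+\eta^2\big[\alpha_of(\zeta_t)+v_o\beta_of'(\zeta_t)\big].
\]
Multiply by $\mathbf{a}_o$ and sum over all entries. The terms linear in $\eta$ cancel by condition 3. Hence
\[
\Psi(\eta,\alpha,\beta)[f]=\eta^{-2}\sum_o\mathbf{a}_o\int_{y_o}^{x_o}f
\]
extends to a polynomial map of $(\eta,\alpha,\beta).$ We regard its values as linear maps from the polynomials of degree less than $k$ into $U.$ At $\eta=0,$
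\begin{align*}
\Psi(0,\alpha,\beta)[f]={}&\sum_{t\leq T}f(\zeta_t)\sum_{o\in S_t}\alpha_o\mathbf{a}_o\\
&+\sum_{t\leq T'}f'(\zeta_t)\sum_{o\in S_t}v_o\beta_o\mathbf{a}_o.
\end{align*}
By Hermite interpolation, the $k$ functionals of $f$ in this display form a basis of the dual space. By conditions 2 and 3, the $k$ inner sums range independently over $U.$ So $\Psi(0,\cdot,\cdot)$ is linear and onto.

The implicit function theorem now gives solutions of $\Psi=0$ for all small $\eta,$ with $(\alpha,\beta)\to0$ as $\eta\to0.$ Taking $f=rz^{r-1}$ yields $\sum_o\mathbf{a}_o(x_o^r-y_o^r)=0$ for $r\leq k.$ For the link in condition 4, the sum of $x_o-y_o$ over its entries is $\eta\sum v_o+o(\eta^2),$ which is non-zero for small $\eta\neq0.$ Finally, pad each link to $\nu$ entries with pairs $x=y=0.$
\end{proof}

\begin{theorem}
\label{thm:signed}
Let $\rho=\rk A<N.$ Suppose that the numerator of some interior point of $\Theta$ has a real zero of multiplicity at least $\nu.$ Then $\mathcal{R}_n(A)\geq c\,n^{-1/(2k+2)}$ for each of the following values of $k$:
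\begin{enumerate}
\item $k=2\nu$;
\item $k=\lfloor\nu N/\rho\rfloor$;
\item $k=2\lfloor\nu N/(\rho+1)\rfloor,$ provided that, among any $\rho+1$ cyclically consecutive columns, every $\rho$ are independent.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:collision}, it suffices to supply lists for Lemma~\ref{lem:glue}.

\emph{Case 1.} A minimal dependent set of columns carries a relation with no zero coefficient. Use this set and this relation $\nu$ times, so that $T=T'=\nu.$

\emph{Case 2.} By Case 1, we may assume $k>2\nu.$ Choose a non-empty set $S$ of columns maximizing $\theta=|S|/\rk S.$ Then $\nu\theta\geq\nu N/\rho\geq k,$ and every $S'\subset S$ satisfies
\[
|S\setminus S'|\geq\theta(\rk S-\rk S').
\]
Let $E$ consist of $\nu$ copies of each column in $S.$ Given $E'\subset E,$ apply the last inequality to the set $S'$ of columns having a copy in $E'.$ This gives
\[
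|E\setminus E'|\geq k(\rk E-\rk E').
\]
By Edmonds' theorem \cite{Edmonds65}, a finite family of vectors satisfying this for all $E'$ contains $k$ disjoint bases of its span $U.$

Since $k>\nu,$ two of these bases use different sets of links. Concatenate them into $S_1,$ and let the other bases be $S_2,\ldots,S_{k-1}.$ Choose a vector of $U$ whose coordinates in the two bases are all non-zero. Subtracting its two expansions gives the relation for condition 3. A link lying in just one of the two bases gives condition 4. Here $T=k-1$ and $T'=1.$

\emph{Case 3.} Write out $1,\ldots,N$ a total of $\nu$ times, and cut off $k/2$ consecutive blocks of length $\rho+1.$ Each block is a minimal dependent set and spans the column space. Scaling the first relation by a large constant ensures condition 4. Here $T=T'=k/2.$
\end{proof}

\subsection{Generic and Separated Weights}

The analysis in \cite{Thoppe12} assumes that the weight vectors are distinct and lie in an open dense set. These assumptions do not remove our bounds. For fixed $n,$ the law of the sample is continuous in $W$ in total variation. So the two parameters in the proof of Lemma~\ref{lem:LeCam} can be moved into any dense subset of $\Theta^N,$ at the cost of a constant factor.

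A fixed gap between the links need not help either. If $\nu<d,$ the polynomials $P_j^\circ$ in Lemma~\ref{lem:collision} can be chosen pairwise distinct. The lemma then holds under the restriction $\min_{j\neq j'}\|\mathbf{w}_j-\mathbf{w}_{j'}\|\geq\delta,$ for some $\delta>0$ independent of $n.$ By \eqref{eq:BU}, the pair $(\mathbf{v},-\mathbf{v})$ is a $(1,2q)$-collision. So Theorem~\ref{thm:BU} also survives this restriction when $d\geq2$ and the weights are positive.

\section{A Matching Probing Scheme}
\label{sec:design}

Our design has two kinds of paths. Most have at most $L$ links, so they locate zeros accurately. They leave some doubt about which link owns which zero, but we arrange for each possible confusion to lie in a subspace of dimension $O(N/\log N).$ A few long paths then remove the doubt. We never locate zeros from a long path, so its length does not enter the exponent.

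\subsection{Construction of the Matrix}

Fix $d\geq1$ and $L\geq3,$ and let $N\geq\max\{2^{16},L^6\}.$ In this subsection, implied constants depend only on $d$ and $L.$

\noindent\emph{Step 1--Short paths}: For every $g\geq3,$ there is an $L$-regular graph of girth at least $g$ with at most $4L^{g-1}$ vertices \cite{ES63}. With $g=\lfloor\frac12\log_LN\rfloor,$ it has at most $2\sqrt N$ edges. Take disjoint copies until there are at least $N$ edges, and delete the surplus edges and any isolated vertices. The resulting graph $\Gamma$ has $N$ edges, girth at least $g,$ degrees at most $L,$ and $2N/L+O(\sqrt N)$ vertices.

Identify the links with the edges of $\Gamma.$ Each vertex $i$ defines a \emph{short path} $p_i,$ consisting of the edges at $i.$ Let $A^0$ be the matrix of these paths. The graph $\Gamma$ only describes this matrix; it is not the physical network.

\noindent\emph{Step 2--Possible confusions}: Call $(j,l,\sigma)\in[N]\times[d]\times\{\pm1\}$ a \emph{label}. It will stand for the $l^{th}$ zero of $P_j$ if $\sigma=1,$ and of $\tilde P_j$ if $\sigma=-1.$ A \emph{pattern} $\pi$ specifies, for each short path $p_i,$ a bijection between the positive and the negative labels with $j\in p_i.$ The lengths of the short paths add up to $2N,$ so the number of patterns is
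\begin{equation}
\prod_i(dN_i)!\leq(dL)^{2dN}.
\label{eq:count}
\end{equation}
Join two labels if some bijection of $\pi$ pairs them, and call the connected components \emph{classes}. For a class $\gamma,$ define $\mathbf{b}_\gamma\in\mathbb{Z}^N$ by
\[
(\mathbf{b}_\gamma)_j=\sum_{l,\sigma:\,(j,l,\sigma)\in\gamma}\sigma.
\]
Let $U_\pi\subset\mathbb{R}^N$ be the span of these vectors.

\begin{lemma}
\label{lem:dim}
For every pattern, $\dim U_\pi\leq2dN/g.$
\end{lemma}
\begin{proof}
The bijection at $i$ splits the labels of $\gamma$ with $j\in p_i$ into pairs of opposite sign. Hence $A^0\mathbf{b}_\gamma=0.$ The support of $\mathbf{b}_\gamma$ is therefore a subgraph of $\Gamma$ with no vertex of degree one. If it is non-empty, it contains a cycle, and so $\gamma$ has at least $g$ labels. The classes partition the $2dN$ labels. Thus at most $2dN/g$ of the vectors $\mathbf{b}_\gamma$ are non-zero.
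\end{proof}

\noindent\emph{Step 3--Long paths}: These must handle all patterns at once.

\begin{lemma}
\label{lem:long}
There is a binary matrix $B$ with $O(N/\log N)$ rows such that $U_\pi\cap\ker B=\{0\}$ for every pattern $\pi.$
\end{lemma}
\begin{proof}
Let $s=\lceil\sqrt N\rceil.$ First build a binary matrix $B^0$ with $\lceil s\log_2N\rceil$ rows, one column at a time. Each new column is chosen to differ, modulo 2, from every sum of fewer than $s$ earlier columns. This is possible because there are at most $N^{s-1}$ such sums. Any $s$ columns are then independent modulo 2, and hence over $\mathbb{R}.$ So a non-zero $\mathbf{u}\in\ker B^0$ has more than $s$ non-zero entries. For such a $\mathbf{u}$ and a uniformly random $\mathbf{b}\in\{0,1\}^N,$ the Erd\H{o}s--Littlewood--Offord inequality \cite{Erdos45} gives
\begin{equation}
\Pr\{\mathbf{b}^{\top}\mathbf{u}=0\}\leq2^{-s}\binom{s}{\lfloor s/2\rfloor}\leq N^{-1/4}.
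\label{eq:LO}
\end{equation}

Put $D=\lceil2dN/g\rceil,$ and append
\[
J=2D+\lceil32dN\log(dL)/\log N\rceil
\]
independent uniform binary rows, one at a time. Fix $\pi,$ and follow the intersection of $U_\pi$ with the current kernel. Call a row \emph{wasted} if this intersection is non-zero and the row does not lower its dimension. By \eqref{eq:LO}, each row is wasted with conditional probability at most $N^{-1/4}.$

If the final intersection is non-zero, then Lemma~\ref{lem:dim} shows that at least $J-D\geq J/2$ rows were wasted. The probability of this is at most
\[
2^JN^{-J/8}\leq N^{-J/16}<(dL)^{-2dN}.
\]
By \eqref{eq:count}, some choice of the rows works for all patterns.
\end{proof}

Let $A_{N,L}$ consist of the rows of $A^0$ and the non-zero rows of $B.$ It has at most $2N/L+O(N/\log N)$ rows. It depends on $d,$ but not on the rates or on $\Theta.$

\subsection{Stable Parameter Matching}

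Let $\mathcal{P}$ be a compact set of real monic polynomials of degree $d,$ none of which has a complex zero of multiplicity above $\nu.$ By compactness and continuity of zeros, there is a $\delta_0\in(0,1]$ such that no disc of radius $\delta_0$ holds more than $\nu$ zeros of any $P\in\mathcal{P}.$ Consequently, for $0<\eta\leq1,$
\begin{equation}
|P(z)|\geq\delta_0^{\,d}\,\eta^\nu
\label{eq:below}
\end{equation}
whenever $z$ is at distance at least $\eta$ from all zeros of $P.$ The following is a form of the classical perturbation bound for polynomial zeros \cite{Ostrowski60}.

\begin{lemma}
\label{lem:match}
Let $R$ and $\tilde R$ each be a product of $\ell\leq L$ members of $\mathcal{P},$ and let $\|R-\tilde R\|\leq\epsilon$ with $\epsilon>0$ small enough. Then some bijection between their zeros, counted with multiplicity, moves each zero by at most $C\epsilon^{1/(\nu L)}.$
\end{lemma}
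\begin{proof}
Take the union of the open discs of radius $\eta\leq1$ around the zeros of $R.$ On its boundary, $|R|\geq c\eta^{\nu L}$ by \eqref{eq:below}, and $|R-\tilde R|\leq C\epsilon.$ Let $\eta$ be a large enough multiple of $\epsilon^{1/(\nu L)}.$ By Rouch\'e's theorem, each component of the union holds equally many zeros of $R$ and $\tilde R.$ Each component has diameter at most $2dL\eta.$
\end{proof}

\begin{lemma}
\label{lem:stable}
For $A=A_{N,L}$ and all $P_j,\tilde P_j\in\mathcal{P},$
\[
\max_j\|P_j-\tilde P_j\|\leq C\max_i\|R_i-\tilde R_i\|^{1/(\nu L)}.
\]
\end{lemma}
\begin{proof}
Let $\epsilon>0$ be any upper bound for $\max_i\|R_i-\tilde R_i\|,$ and put $\eta=\epsilon^{1/(\nu L)}.$ Since $\mathcal{P}$ is bounded, we may assume that $\epsilon$ is small.

Number the zeros of each $P_j$ and $\tilde P_j,$ so that they correspond to the labels. Applying Lemma~\ref{lem:match} to every short path produces a pattern $\pi$ in which paired zeros are within $C\eta$ of each other. A class has at most $2dN$ labels. So all zeros in a class $\gamma$ are within $C\eta$ of one of them, say $\zeta_\gamma.$

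Let $s_r(P)$ be the sum of the $r^{th}$ powers of the zeros of $P.$ For $r\leq d,$ consider the real vector $\mathbf{y}_r=(s_r(P_j)-s_r(\tilde P_j))_{j\in[N]}.$ Replacing each zero by its $\zeta_\gamma$ and taking real parts gives
\[
\|\mathbf{y}_r-\mathbf{u}_r\|\leq C\eta,\quad\mbox{where }\ \mathbf{u}_r=\sum_\gamma\operatorname{Re}(\zeta_\gamma^r)\,\mathbf{b}_\gamma\in U_\pi.
\]

Power sums add under products. So the entries of $B\mathbf{y}_r$ are the numbers $s_r(R_i)-s_r(\tilde R_i)$ for the long paths. Since $s_r$ is a polynomial in the coefficients, $\|B\mathbf{y}_r\|\leq C\epsilon.$ It follows that $\|B\mathbf{u}_r\|\leq C\eta.$ By Lemma~\ref{lem:long}, $B$ is injective on each of the finitely many spaces $U_\pi.$ Hence $\|\mathbf{u}_r\|\leq C\eta,$ and so $\|\mathbf{y}_r\|\leq C\eta.$ The coefficients of $P$ are polynomials in $s_1(P),\ldots,s_d(P),$ which proves the claim.
\end{proof}

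\begin{theorem}
\label{thm:design}
Fix $d\geq1$ and $L\geq3.$ For all large $N,$ the binary matrix $A_{N,L}$ has at most $2N/L+O(N/\log N)$ rows. It achieves exponent $L$ for every simple $\Theta,$ and exponent $dL$ for every $\Theta.$
\end{theorem}
\begin{proof}
Use Lemma~\ref{lem:stable} with $\mathcal{P}=\{P_{\mathbf{w}}:\mathbf{w}\in\Theta\}$ and with $\nu=1$ or $\nu=d.$ Then apply \eqref{eq:interp} and Lemma~\ref{lem:est}.
\end{proof}

\subsection{The Trade-off between Paths and Samples}

\begin{corollary}
\label{cor:sharp}
Let $\Theta$ be simple and let $q\geq1$ be an integer.
\begin{enumerate}
\item The least number $m_q(N)$ of rows of a binary matrix with $\mathcal{R}_n(A)=O(n^{-1/(4q)})$ satisfies
\[
N/q\leq m_q(N)\leq N/q+O(N/\log N).
\]
\item There is a constant $K=K(d,q)$ with the following property. If $N$ is large and
\[
\frac{2N}{2q+1}+\frac{KN}{\log N}\leq m<\frac Nq,
\]
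then the best rate among binary matrices with at most $m$ rows is exactly $n^{-1/(4q+2)}.$
\end{enumerate}
\end{corollary}
\begin{proof}
Both lower bounds follow from Theorem~\ref{thm:BU}. For the first upper bound, use the identity matrix if $q=1,$ and Theorem~\ref{thm:design} with $L=2q$ otherwise. For the second, take $L=2q+1.$
\end{proof}

\begin{corollary}
\label{cor:signed}
Suppose that the interior of $\Theta$ contains a point $\mathbf{w}^*$ as in Lemma~\ref{lem:extremes}. Then every matrix of rank below $N$ has $\mathcal{R}_n(A)\geq c\,n^{-1/(4d+2)}.$ For fixed $\alpha\in(0,1)$ and large $N,$ the infimum $\kappa^*$ of the exponents achieved with at most $\alpha N$ rows satisfies
\[
\max\{2d,\lfloor d/\alpha\rfloor\}+1\leq\kappa^*\leq d\lfloor2/\alpha\rfloor+d.
\]
Further, as $N\to\infty,$ only a vanishing fraction of the binary matrices with $\lfloor\alpha N\rfloor$ rows achieve an exponent below $2d/\alpha-1.$
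\end{corollary}
\begin{proof}
The first two claims follow from Theorem~\ref{thm:signed} with $\nu=d$ and Theorem~\ref{thm:design} with $L=\lfloor2/\alpha\rfloor+1.$ For the last, let $m=\lfloor\alpha N\rfloor.$ A uniform $m\times m$ binary matrix is singular with probability exponentially small in $m.$ (This is proved in \cite{KKS95} for sign matrices, and the binary case of order $m$ is equivalent to the sign case of order $m+1.$) By a union bound over $N(m+1)$ submatrices, Case 3 of Theorem~\ref{thm:signed} applies with $\rho=m$ with probability tending to one. For large $N,$ we have $2\lfloor dN/(m+1)\rfloor+1\geq2d/\alpha-1.$
\end{proof}

The long paths, and the dependence of the constants on $N,$ can be removed at a small cost in rows.

\begin{corollary}
\label{cor:blocks}
Let $\Theta$ be simple, $L\geq3$ and $\alpha>2/L.$ There is a constant $K,$ independent of $N,$ with the following property. For all large $N,$ some design with at most $\alpha N$ paths, each of at most $K$ links, gives $\Pr\{\|\hat W-W\|>\epsilon\}\leq\delta$ for all $W\in\Theta^N$ and $\epsilon,\delta\in(0,1),$ provided that
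\[
n\geq K\epsilon^{-2L}\log(2N/\delta).
\]
\end{corollary}
\begin{proof}
Fix $N_0$ such that $A_{N_0,L}$ has fewer than $\alpha N_0$ rows. Use block diagonal copies of it, and measure the fewer than $N_0$ remaining links singly. Lemma~\ref{lem:stable} and \eqref{eq:interp} hold block by block, with $|\tau|=dN_0$ and with constants independent of $N.$ So, in the proof of Lemma~\ref{lem:est}, it suffices to have $\xi\leq c\epsilon^L.$ Hoeffding's inequality and a union bound over the $m|\tau|$ sample means give the result.
\end{proof}

\section{Universality}
\label{sec:univ}

Thoppe \cite{Thoppe12} points out that his method extends to exponential links and may extend to other mixtures. Our threshold carries over to such models. In each, the risk is measured on the link parameters.

\begin{theorem}
\label{thm:univ}
Both parts of Corollary~\ref{cor:sharp} hold in the following models.
\begin{enumerate}
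\item Each link is an arbitrary mixture of the same $d+1\geq2$ known laws on $[0,\infty),$ whose MGFs $\psi_1,\ldots,\psi_{d+1}$ satisfy no non-trivial homogeneous polynomial identity. Any two distinct laws have this property.
\item Each link is exponential, with unknown mean $\theta_j$ in a fixed interval $[a,b],$ where $0<a<b.$
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Model 1.} For two distinct laws, $\psi_1/\psi_2$ is continuous and non-constant. It takes infinitely many values, so no such identity holds.

The lower bound is Theorem~\ref{thm:BU}. For the upper bound, write $M_{Y_i}=\Phi_i(\psi_1,\ldots,\psi_{d+1}),$ where $\Phi_i(\mathbf{y})=\prod_{j\in p_i}\sum_kw_{jk}y_k.$ The monomials of degree $N_i$ in the $\psi_k$ are linearly independent functions, so they remain independent on some finite set $\tau.$ Hence $\|\Phi_i-\tilde\Phi_i\|\leq C\Delta_\tau.$ Setting $y_k=z-1$ and all other variables equal to $z$ turns $\Phi_i$ into $\prod_{j\in p_i}(z-w_{jk}).$ For each $k,$ apply Lemma~\ref{lem:stable} in degree one to the polynomials $z-w_{jk}.$ Then use Lemma~\ref{lem:est}.

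\emph{Model 2.} Here $\prod_{j\in p_i}(z-\theta_j)=z^{N_i}/M_{Y_i}(t),$ and $M_{Y_i}$ is bounded below on $\tau.$ So \eqref{eq:interp} holds with $P_j=z-\theta_j.$ Lemmas~\ref{lem:stable} and \ref{lem:est} give the upper bound.

For the lower bound, let $\theta_j=\theta+hv_j,$ where $\theta=(a+b)/2$ and $\mathbf{v}$ is the unit vector of \eqref{eq:BU}. Restrict to $|h|\leq h_0=\min\{\theta/4,(b-a)/2\},$ and let $g_h$ be the density of $Y_i.$ Differentiating under the convolution integral gives $|\partial_h^rg_h(u)|\leq C_r(1+u)^rg_h(u).$ Also,
\[
c\exp\Big(\frac{-u}{\theta-h_0}\Big)\leq\frac{g_h(u)}{u^{N_i-1}}\leq C\exp\Big(\frac{-u}{\theta+h_0}\Big).
\]
By \eqref{eq:BU}, the Laplace transform of $g_h-g_{-h}$ is $O(h^{2q+1})$ at each $t>0.$ By uniqueness of Laplace transforms, the derivatives of $g_h-g_{-h}$ in $h$ up to order $2q$ vanish at $h=0.$ Taylor's theorem now bounds $\int(g_h-g_{-h})^2/g_h$ by $Ch^{4q+2}.$ The integral converges because $2/(\theta+h_0)>1/(\theta-h_0).$ Apply Lemma~\ref{lem:LeCam}.
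\end{proof}

We return to GH links for one more variant. Suppose a probe may cross a link several times, with an independent delay at each crossing. Then $A$ has non-negative integer entries, $p_i$ is a multiset, and $R_i=\prod_jP_j^{a_{ij}}.$ The proofs of \eqref{eq:interp}, Lemma~\ref{lem:est} and Theorem~\ref{thm:BU} are unchanged. In this variant, Theorem~\ref{thm:BU} is exact for every number of paths.

\begin{theorem}
\label{thm:walks}
Let $\Theta$ be simple and $1\leq m\leq N.$ If repeated crossings are allowed, the best rate with $m$ paths is exactly $n^{-1/(4\lceil N/m\rceil-2)}.$
\end{theorem}
\begin{proof}
Put $k=\lceil N/m\rceil.$ The lower bound is Theorem~\ref{thm:BU} with $q=k-1.$ For the upper bound, split the links into $m$ groups of size at most $k.$ Let path $i$ cross the $j^{th}$ link of group $i$ exactly $2^{j-1}$ times.

Fix a group, and suppose $\|R_i-\tilde R_i\|\leq\epsilon$ with $\epsilon>0$ small. Put $\Pi=\prod_jP_j\tilde P_j,$ the product being over the group, and
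\[
\omega=\frac{R_i'}{R_i}-\frac{\tilde R_i'}{\tilde R_i}=\sum_j2^{j-1}\Big(\frac{P_j'}{P_j}-\frac{\tilde P_j'}{\tilde P_j}\Big).
\]
On a fixed large circle, $|\omega|\leq C\epsilon.$ Since $\omega\Pi$ is a polynomial, $|\omega\Pi|\leq C\epsilon$ inside that circle.

Take the union of the discs of radius $\eta$ around the zeros of $\Pi.$ Its boundary has length at most $C\eta,$ and there $|\Pi|\geq c\eta^{2k}$ by \eqref{eq:below}. So the residues of $\omega$ in any component have a sum of modulus at most $C\epsilon\eta^{1-2k}.$ This is less than one if $\eta$ is a large enough multiple of $\epsilon^{1/(2k-1)}.$ The sum equals the integer $\sum_j2^{j-1}(b_j-\tilde b_j),$ where $b_j$ and $\tilde b_j$ count the zeros of $P_j$ and $\tilde P_j$ in the component. It is therefore zero. For small $\eta,$ these counts are 0 or 1, so uniqueness of binary expansions gives $b_j=\tilde b_j.$ Hence $\|P_j-\tilde P_j\|\leq C\eta.$ Apply \eqref{eq:interp} and Lemma~\ref{lem:est}.
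\end{proof}

The upper bound here is a version, for complex atoms, of the moment comparison behind the mixture rate of \cite{HK18,WY20}.

\section{A Worked Example}
\label{sec:example}

Consider four links and three paths, with
\[
A=\left(\begin{array}{cccc}1&1&0&1\\1&0&1&1\\0&1&1&1\end{array}\right).
\]
The kernel is spanned by $(1,1,1,-2).$ For simple $\Theta,$ the minimax rate is exactly $n^{-1/6}.$ The lower bound is Theorem~\ref{thm:BU} with $q=1.$ For the upper bound, Lemma~\ref{lem:match} pairs the zeros on each path to within $C\epsilon^{1/3}.$ Form classes as in Step 2. For small $\epsilon,$ a class holds at most one zero of each polynomial. Its vector $\mathbf{b}_\gamma$ thus lies in $\{0,\pm1\}^4\cap\ker A=\{0\}.$ This gives $\|P_j-\tilde P_j\|\leq C\epsilon^{1/3}.$

The slow rate matters even at modest accuracy. In the notation of Theorem~\ref{thm:BU}, take $\mathbf{x}=\pm h(1,1,1,-2).$ Every path then has law
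\[
G^{*3}-3h^2\,G*H^{*2}\mp2h^3H^{*3}.
\]
The $\chi^2$ divergence per sample is at most $16h^6/(1-3h^2-2h^3).$ For $h=0.01,$ this is below $1/(6\cdot10^{10}),$ and the mixing weight of link 4 is either $0.49$ or $0.51.$ Whatever $G_0$ and $G_1$ are, any test based on $10^{10}$ probes per path errs with probability at least $1/4$ under one of the two hypotheses.

\section{Discussion}
\label{sec:disc}

Paths can be saved in GNT, but a guarantee that is uniform in the link distributions has a definite price. For simple weight sets, and for the models of Theorem~\ref{thm:univ}, a budget of order $\epsilon^{-4q}$ samples lets the number of paths be divided by $q$ asymptotically, and by no more. For large enough sets of signed weights, one missing path already forces order $\epsilon^{-(4d+2)}$ samples. This bears on the use of GH laws to approximate arbitrary distributions, where the weights are signed and $d$ grows with the desired accuracy. All these bounds concern the worst case. They are compatible with the rate $n^{-1/2}$ at a fixed generic parameter.

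Two gaps remain. For binary matrices with $\alpha N$ rows, simple $\Theta$ and $1/(q+1)<\alpha\leq2/(2q+1),$ we have only placed the best exponent between $2q+1$ and $2q+2.$ For signed weights, the bounds on $\kappa^*$ in Corollary~\ref{cor:signed} differ by a factor that tends to two as $\alpha\to0.$ We have shown that the larger value is asymptotically unavoidable for almost all matrices, but not for all. Finally, we have not addressed the computational cost of the estimator, or the choice of paths within a prescribed topology.

\end{document}
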